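# Rank-Preserving Aggregation in Federated LoRA: The Cost of Continuity and Client Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness analyses of federated fine-tuning first confine every client to a ball around a reference model and then ask whether the aggregate stays close to it. We study the second step for servers that turn $K$ rank-$r$ update matrices into one rank-$r$ matrix, continuously and without regard to client order. For every $K$ and all sufficiently large $r$, each such server inflates the squared radius by a worst-case factor greater than $K/2$. An explicit rule, `SpreadShrink`, achieves the factor $K$, with a Lipschitz constant independent of rank and width. For sufficiently large $r$, the factor $K$ is optimal **if and only if $K$ is a prime power or twice a prime power**. For prime $K$, the optimal factor is $\Theta(\min\{K,r\})$ at every rank. Dropping rank preservation, continuity or symmetry lowers the factor to at most 2.

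## 1 Introduction

In federated Low-Rank Adaptation (LoRA), each client returns a matrix of rank at most $r$. Peng et al. (2026) analyze the robustness of this process through two events. *Local containment* puts all clients within a radius $\mathcal R_{\rm loc}$ of a centralized reference (their Theorem 4.4). *Aggregation stability* keeps the server's output in the stable region. Full-space averaging preserves the radius (their Lemma 4.1), but increases the rank. They call this tension *update-space mismatch* and explain it informally with Weyl's tube formula.

We ask how much a better server rule can achieve. Three requirements are natural: the output has rank at most $r$, it varies continuously with the updates, and it does not depend on the order of equally weighted clients. Any two are cheap to meet (Table 1). For rules meeting all three, we bound the factor by which the squared radius must grow.

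**(1) Every cohort size.** For large rank, the best factor lies in $(K/2,K]$. The lower bound needs no arithmetic condition on $K$, although standard Borsuk–Ulam arguments require a prime power.

**(2) An exact dichotomy.** For large rank, the best factor equals $K$ precisely when $K=p^a$ or $K=2p^a$ with $p$ prime. Thus it equals $K$ for $2\le K\le11$, while twelve clients can be aggregated as accurately as eleven.

**(3) Every rank.** For prime $K$, the best factor lies between $\min\{K,r\}/8$ and $\min\{K,r+2\}$.

These bounds are independent of the layer width, which drives the tube-volume heuristic. They concern the worst case over one round. The rank threshold in (1) and (2) comes from compactness and is not explicit.

## 2 Related Works

Federated LoRA servers average factors (Zhang et al., 2024), freeze one factor (Sun et al., 2024), truncate the averaged product (Bai et al., 2024), or project onto a consensus subspace (Chen et al., 2026). Chen et al. argue that a server should depend only on the products of the factors, and we adopt that requirement. These works study particular rules, whereas our lower bounds cover all continuous symmetric ones.

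Continuous symmetric means are classical in topology and social choice (Eckmann et al., 1962; Chichilnisky and Heal, 1983). The obstruction there is non-contractibility, so it does not apply to the cone of matrices of rank at most $r$. Kovalev (2022) studies Lipschitz means on metric spaces. Bonnabel et al. (2013) construct rank-preserving means of fixed-rank positive semidefinite matrices.

The closest topological result is by Avvakumov and Kudrya (2021), following Özaydin (1987). They break permutation symmetry continuously whenever $K\notin\{p^a,2p^a\}$, and we use their theorem for one direction of (2). Our Theorem 4.2(a) limits such symmetry breaking for every $K$. We know of no earlier linear bound of this kind.

Our proofs borrow several ideas. Bartsch (1992) derived Borsuk–Ulam theorems for $p$-groups from the Segal conjecture. Applying the Sullivan conjecture across a diagram of subgroups follows Jackowski et al. (1992). The equalization step in (3) adapts Dobbins (2015) and Blagojević et al. (2019). Our rule uses a matrix form of Samuelson's (1968) inequality.

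**Table 1. The three requirements and their cost.**

| Rule | Rank $\le r$ | Continuous | Symmetric | Factor |
|---|---|---|---|---|
| Full-space average | No | Yes | Yes | $1$ |
| Truncated SVD of the average | Yes | No | Yes | $\le2$ |
| Copy client 1 | Yes | Yes | No | $1$ |
| `SpreadShrink` | Yes | Yes | Yes | $\le K$ |
| Any rule with all three, $r$ large | Yes | Yes | Yes | $>K/2$ |

## 3 Preliminaries

**Notation.** Matrices are real and $\|\cdot\|$ is the Frobenius norm. We write $|Y|=(Y^\top Y)^{1/2}$, and $Y_+=(Y+|Y|)/2$ for symmetric $Y$. The symmetric group is $S_K$. For a finite group $\Gamma$, $E\Gamma$ is the standard contractible free $\Gamma$-complex.

**Problem Setup.** Fix $K\ge2$ and $1\le r<\min\{d_{\rm out},d_{\rm in}\}$. Let $\mathcal M_{\le r}$ be the set of $d_{\rm out}\times d_{\rm in}$ matrices of rank at most $r$. Client $i$ submits its update $X_i\in\mathcal M_{\le r}$.

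**Definition 3.1 (Admissible operator).** A map $\mathcal A:\mathcal M_{\le r}^K\to\mathcal M_{\le r}$ is *admissible* if it is continuous and invariant under permutations of its arguments.

**Definition 3.2 (Inflation).** The *inflation* of $\mathcal A$ is the least $\lambda\in[1,\infty]$ such that
$$\|\mathcal A(X_1,\dots,X_K)-Z\|^2\le\lambda\max_i\|X_i-Z\|^2$$
for all inputs and all references $Z\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$. The server does not know $Z$. Let $\lambda(K,r)$ be the infimum over admissible operators.

We omit the widths from the notation because every statement holds for all widths greater than $r$.

## 4 A Topological Lens for Aggregation Stability

**Why does symmetry matter?** Suppose the reference has rank $r+1$ and each client deletes a different one of its $K$ weakest directions. The server must also delete a direction, and would like to disturb few others. Copying one client does this. A symmetric server cannot use client labels, and we show that it cannot continuously single out a few directions as the configuration rotates.

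### 4.1 Every Cohort Size

**Theorem 4.1 (Optimal inflation at large rank).** For each $K\ge2$ there is $r_0(K)$ such that, for all $r\ge r_0(K)$:

1. $\lfloor K/2\rfloor+1\le\lambda(K,r)\le K$.
2. If $K$ is a prime power or twice a prime power, then $\lambda(K,r)=K$.
3. For every other $K$, $\lambda(K,r)\le K-1$.

The upper bounds hold for every $r$.

The lower bounds rest on a statement about equivariant maps. Let $\Omega_N(n)$ be the set of positive semidefinite $n\times n$ matrices of trace 1 and rank at most $N$. Orthogonal matrices act on it by conjugation.

**Theorem 4.2 (No small symmetric selection).** In each case below, some finite-dimensional skeleton of $E\Gamma$ has no continuous equivariant map to $\Omega$.

* **(a)** $K\ge2$ is arbitrary, $\Gamma$ is the group of signed $K\times K$ permutation matrices, and $\Omega=\Omega_{\lfloor K/2\rfloor}(K)$.
* **(b)** $K\in\{p^a,2p^a\}$ with $p$ prime and $a\ge1$, and $\Omega=\Omega_{2K-1}(2K)$. Here $\Gamma$ acts on $\mathbb C^K=\mathbb R^{2K}$ and is generated by the cyclic shift and the diagonal matrices of $p^2$-th roots of unity.

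Proofs are in Appendices A.1–A.3. For (a), we let the clients merge into binary trees, each forest defining a 2-group. An equivariant map would give compatible choices of fixed points for all these groups. A rational homology computation rules this out, because trees covering at most half of the clients can all be doubled at once.

### 4.2 Every Rank

**Theorem 4.3 (Explicit bounds).** For every $r\ge1$ and every prime $p$ dividing $K$,
$$\tfrac18\min\{p,r\}\le\lambda(K,r)\le\min\{K,r+2\}.$$

The lower bound is proved in Appendix A.4. Suppose a server must handle every cohort size up to $M\ge2$. By Bertrand's postulate, its optimal worst-case inflation is $\Theta(\min\{M,r\})$, with no condition on $M$ or $r$.

## 5 The Proposed `SpreadShrink` Method

The rule shrinks the mean by a matrix-valued standard deviation. Write $\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$.

> **Algorithm 1: `SpreadShrink` (one block)**
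>
> **Input:** $X_1,\dots,X_K\in\mathcal M_{\le r}$, a probability vector $w$, and $\kappa\ge1$.
> 1. Set $\bar X=\sum_iw_iX_i$, $W=\widehat{\bar X}$ and $D_i=\widehat X_i-W$.
> 2. Set $S=\big((\kappa-1)\sum_iw_iD_i^2\big)^{1/2}$.
> 3. Return $\mathcal A_{w,\kappa}(X)$, the upper right block of $2(W-S)_+$.

**Theorem 5.1 (Guarantees).** For all inputs $X,X'$ and references $Z$:

1. If some matrix is submitted with total weight at least $1/\kappa$, then $\mathcal A_{w,\kappa}(X)\in\mathcal M_{\le r}$.
2. $\|\mathcal A_{w,\kappa}(X)-Z\|^2\le\kappa\sum_iw_i\|X_i-Z\|^2$.
3. $\|\mathcal A_{w,\kappa}(X)-\mathcal A_{w,\kappa}(X')\|^2\le(2\kappa+2)\sum_iw_i\|X_i-X_i'\|^2$.

With uniform weights and $\kappa=K$, the rule is admissible and has inflation at most $K$. The bound $K-1$ in Theorem 4.1 uses data-dependent weights and is an existence result. Appendix B proves all upper bounds.

**Consequence for containment.** Part 2 can be summed over blocks. If all client models lie within $\mathcal R_{\rm loc}(\delta)$ of the reference with probability $1-\delta$, the aggregate lies within $\sqrt K\,\mathcal R_{\rm loc}(\delta)$ on the same event. For $r\ge r_0(K)$, no admissible rule can deduce even $\sqrt{K/2}\,\mathcal R_{\rm loc}(\delta)$ from containment alone. Methods that confine all clients to one linear space of low-rank updates, such as a frozen factor or a shared projector, avoid this cost.

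**Computation and communication.** Clients send only their usual factors. The server can work in their joint row and column spaces, at cost $O((d_{\rm out}+d_{\rm in})K^2r^2+K^3r^3)$ per block.

## 6 Conclusions and Future Work

For continuous symmetric servers at large rank, we have determined the cost of preserving rank within a factor of two, and exactly for prime powers and their doubles. Two questions remain open. The first is the exact value for other cohort sizes. The second is whether $\lambda(K,r)=\Theta(\min\{K,r\})$ for every fixed $K$ and $r$. We have not tested how often near-worst-case inputs arise in training.

## Impact Statement

This work is theoretical and uses no data. Its lower bounds should not be read as predictions for typical training runs.

## References

* Araki, H., Yamagami, S. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.
* Avvakumov, S., Kudrya, S. Vanishing of all equivariant obstructions and the mapping degree. *Discrete Comput. Geom.*, 2021.
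* Bai, J., et al. Federated fine-tuning of large language models under heterogeneous tasks and client resources. *NeurIPS*, 2024.
* Bartsch, T. On the existence of Borsuk–Ulam theorems. *Topology*, 1992.
* Blagojević, P., Frick, F., Ziegler, G. Barycenters of polytope skeleta and counterexamples to the topological Tverberg conjecture, via constraints. *JEMS*, 2019.
* Bonnabel, S., Collard, A., Sepulchre, R. Rank-preserving geometric means of positive semi-definite matrices. *Linear Algebra Appl.*, 2013.
* Bousfield, A., Kan, D. *Homotopy Limits, Completions and Localizations*. Springer, 1972.
* Carlsson, G. Equivariant stable homotopy and Sullivan's conjecture. *Invent. Math.*, 1991.
* Chen, J., Liu, C., Zhu, J. Beyond factor aggregation: Gauge-aware low-rank server representations for federated LoRA. arXiv:2605.06733, 2026.
* Chichilnisky, G., Heal, G. Necessary and sufficient conditions for a resolution of the social choice paradox. *J. Econ. Theory*, 1983.
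* Dobbins, M. A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. *Invent. Math.*, 2015.
* Dwyer, W., Miller, H., Neisendorfer, J. Fibrewise completion and unstable Adams spectral sequences. *Israel J. Math.*, 1989.
* Eckmann, B., Ganea, T., Hilton, P. Generalized means. In *Studies in Mathematical Analysis and Related Topics*, 1962.
* Jackowski, S., McClure, J., Oliver, B. Homotopy classification of self-maps of $BG$ via $G$-actions. *Ann. Math.*, 1992.
* Kovalev, L. Lipschitz means and mixers on metric spaces. arXiv:2208.03818, 2022.
* Lannes, J. Sur les espaces fonctionnels dont la source est le classifiant d'un $p$-groupe abélien élémentaire. *Publ. Math. IHÉS*, 1992.
* Özaydin, M. Equivariant maps for the symmetric group. Preprint, 1987.
* Park, D. H., Suh, D. Y. Linear embeddings of semialgebraic $G$-spaces. *Math. Z.*, 2002.
* Peng, H., Yu, H., Li, X., Yang, Q. Rethinking LoRA for data heterogeneous federated learning: Subspace and state alignment. arXiv:2602.01746, 2026.
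* Samuelson, P. How deviant can you be? *JASA*, 1968.
* Sun, Y., et al. Improving LoRA in privacy-preserving federated learning. *ICLR*, 2024.
* Zhang, J., et al. Towards building the federated GPT: Federated instruction tuning. *ICASSP*, 2024.

## A Proofs of the Lower Bounds

### A.1 From aggregation to equivariant maps

Let $\mathcal A$ be admissible with finite inflation $\lambda$. Padding inputs with zeros and keeping the top left block of the output, we may assume $d_{\rm out}=d_{\rm in}=r+1$.

Let $V\in\mathbb R^{(r+1)\times n}$ have orthonormal columns. For $L>0$, put $\iota_V(B)=VBV^\top+L(I-VV^\top)$. This has rank at most $r$ whenever the $n\times n$ matrix $B$ is singular. For singular $B_1,\dots,B_K$ and $\varepsilon\in(0,1)$, define
$$Y=V^\top\mathcal A(\iota_VB_1,\dots,\iota_VB_K)V,\qquad\Phi=(\varepsilon I-|Y|)_+ .$$
Both depend continuously on $V$ and the $B_i$.

**Lemma A.1 (Deleted directions).** Fix $\varepsilon$ and $\rho_0$, and take $L$ large in terms of $\varepsilon,\rho_0,\lambda$. If $Z\succeq I$ and $\rho:=\max_i\|B_i-Z\|\le\rho_0$, then
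$$\Phi\ne0,\qquad(1-\varepsilon)^2\operatorname{rank}\Phi\le\|Y-Z\|^2\le\lambda\rho^2 .$$

*Proof.* Write the output of $\mathcal A$ as $\iota_VZ+\Delta$. Then $\|\Delta\|\le\sqrt\lambda\rho\le C:=\sqrt\lambda\rho_0$ and $Y-Z=V^\top\Delta V$. This gives the last inequality.

The output has a unit kernel vector $Vx+y$ with $V^\top y=0$. The two components of the kernel equation give $L\|y\|\le C$ and $Yx=-V^\top\Delta y$. Hence $\|Yx\|\le C^2/L$ and $\|x\|^2\ge1-C^2/L^2$. For large $L$, the matrix $Y$ therefore has a singular value below $\varepsilon$, so $\Phi\ne0$.

Finally, each unit eigenvector $v$ of $|Y|$ with eigenvalue below $\varepsilon$ satisfies $\|(Z-Y)v\|\ge1-\varepsilon$. Sum the squares over an orthonormal set of such vectors. ∎

**Lower bounds of Theorem 4.1, assuming Theorem 4.2.** Put $b=1$ in case (a) and $b=2$ in case (b), and write $\Omega=\Omega_N(n)$ with $n=bK$. Let $E_i$ project onto the $i$-th block of $b$ coordinates. Take $B_i=I-E_i$ and $Z=I$, so $\rho^2=b$.

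For $g\in\Gamma$ we have $\iota_{Vg}B_i=\iota_V(gB_ig^\top)$, and conjugation by $g$ permutes the $B_i$. Symmetry of $\mathcal A$ gives $\Phi(Vg)=g^\top\Phi(V)g$.

Suppose $\lambda b<N+1$. For small $\varepsilon$, Lemma A.1 makes $V\mapsto\Phi/\operatorname{tr}\Phi$ an equivariant map from the Stiefel manifold to $\Omega$. That manifold is $(r-n)$-connected, so it receives an equivariant map from the $(r+1-n)$-skeleton of $E\Gamma$. This contradicts Theorem 4.2 once $r\ge r_0(K)$. Hence $\lambda\ge(N+1)/b$, which is $\lfloor K/2\rfloor+1$ in case (a) and $K$ in case (b). ∎

### A.2 Homotopy fixed points and Theorem 4.2(b)

**Cited results.** Let $R=\mathbb Z/p^j$. For a simplicial set $X$, let $RX$ consist of the formal $R$-combinations of simplices with coefficient sum 1. The completion $R_\infty X$ is the totalization of the cosimplicial space $s\mapsto R^{s+1}X$. We use these facts from Bousfield and Kan (1972, Chapter I):

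* $R_\infty X$ is a Kan complex, with natural maps $X\to R_\infty X\to RX$.
* The first map is a weak equivalence when $X$ is finite and discrete.
* The reduction $R\to\mathbb F_p$ induces a weak equivalence of completions.

We also use the generalized Sullivan conjecture, a theorem of Dwyer et al. (1989), Carlsson (1991) and Lannes (1992). *If $X$ is a finite simplicial $\Gamma$-set and $P\le\Gamma$ is a $p$-group, then the natural map*
$$R_\infty(X^P)\longrightarrow\operatorname{map}_P(E\Gamma,R_\infty X)\tag{1}$$
*is a weak equivalence.* It is usually stated for $R=\mathbb F_p$. The third fact above extends it to $\mathbb Z/p^j$.

The set $\Omega$ is compact and semialgebraic, so it has a finite equivariant triangulation (Park and Suh, 2002). After subdivision we regard it as a finite simplicial $\Gamma$-set.

**Lemma A.2 (Compactness).** If every skeleton of $E\Gamma$ maps equivariantly to $\Omega$, then for each $R=\mathbb Z/p^j$ there is an equivariant simplicial map $E\Gamma\to R_\infty\Omega$.

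*Proof.* Let $\mathcal K_m$ be the set of equivariant simplicial maps from the $m$-skeleton to $R_\infty\Omega$. The source is free and the target is Kan, so a continuous equivariant map can be replaced by a simplicial one. Thus $\mathcal K_m\neq\emptyset$.

An element of $\mathcal K_m$ is a compatible family of equivariant maps $\operatorname{sk}_mE\Gamma\times\Delta[s]\to R^{s+1}\Omega$. Each target is finite in every degree. Hence $\mathcal K_m$ is a closed subset of a product of finite sets, and restriction $\mathcal K_{m+1}\to\mathcal K_m$ is continuous. An inverse limit of nonempty compact Hausdorff spaces is nonempty. ∎

**Proof of Theorem 4.2(b).** Let $q$ be the largest power of $p$ dividing $K$, so $K/q\in\{1,2\}$. Let $P$ be generated by the diagonal roots of unity and the shift by $K/q$ places. It is a normal $p$-subgroup of $\Gamma$.

A symmetric matrix fixed by $P$ commutes with $I-E_i$, the average of the rotations in the $i$-th coordinate. It is therefore block diagonal. Each $2\times2$ block commutes with rotation by $2\pi/p^2$, so it is scalar. These scalars are constant along the orbits of the shift in $P$.

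Matrices in $\Omega$ are singular and have trace 1. So $\Omega^P$ is empty if $K=q$, and consists of two points exchanged by $\Gamma$ if $K=2q$. The map (1) is $\Gamma$-equivariant. Hence $\operatorname{map}_P(E\Gamma,R_\infty\Omega)$ has no $\Gamma$-invariant component, and in particular no $\Gamma$-fixed vertex. Lemma A.2 finishes the proof. ∎

### A.3 Proof of Theorem 4.2(a)

Put $N=\lfloor K/2\rfloor$. Suppose that every skeleton of $E\Gamma$ maps equivariantly to $\Omega$.

**Step 1: forests.** A *tree* of size 1 is an element of $[K]$. A tree of size $2^{a+1}$ is an unordered pair of leaf-disjoint trees of size $2^a$, called its *halves*. A *forest* is a set of trees such that:

* it contains all singletons and is closed under taking halves;
* any two of its members are leaf-disjoint, or one is a subtree of the other.

Its maximal members are its *roots*, and their leaf sets partition $[K]$. Forests form a finite poset under inclusion, with a least element $\hat0$.

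Let $G_F\le S_K$ be the product of the automorphism groups of the roots of $F$. It is a 2-group, transitive on the leaves of each root, and it increases with $F$. Put $P_F=\{\pm1\}^K\rtimes G_F$.

The fixed set $\Omega^{P_F}$ consists of diagonal matrices whose diagonal is a probability vector, constant on each root, with support of size at most $N$. Let $\mathcal O_F$ be the order complex of the nonempty unions of root leaf sets of size at most $N$. Sending a set $\Sigma$ to the uniform probability vector $u_\Sigma$ identifies $\mathcal O_F$ with $\Omega^{P_F}$, naturally in $F$.

**Step 2: a coherent choice of fixed points.** Let $\mathcal D$ be a contravariant functor from forests to chain complexes. Its total complex is
$$\operatorname{Tot}(\mathcal D)_m=\prod_{d\ge0}\ \prod_{F_0<\dots<F_d}\mathcal D(F_0)_{m+d}.$$
The differential combines that of $\mathcal D$ with the alternating sum over deletions of an $F_i$. Deleting $F_0$ uses the map $\mathcal D(F_1)\to\mathcal D(F_0)$. Since the poset is finite, $\operatorname{Tot}$ is exact and preserves objectwise quasi-isomorphisms.

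For augmented $\mathcal D$, call a 0-cycle of $\operatorname{Tot}(\mathcal D)$ a *selection* if its component at $\hat0$ has augmentation 1. A selection is never a boundary.

Fix $R=\mathbb Z/2^j$ and put $W_F=\operatorname{map}_{P_F}(E\Gamma,R_\infty\Omega)$. Lemma A.2 gives one vertex lying in every $W_F$, and hence a selection for $C_*(W_F;R)$. Consider the natural augmentation-preserving maps
$$C_*(W_F;R)\xleftarrow{\ \simeq\ }C_*(R_\infty(\Omega^{P_F});R)\longrightarrow C_*(\Omega^{P_F};R)\simeq C_*(\mathcal O_F;R).$$
The first is (1). The second is the linear extension of $R_\infty X\to RX$. The last compares both triangulations with singular chains. It follows that $C_*(\mathcal O_F;\mathbb Z/2^j)$ has a selection for every $j$.

The conditions for a selection form a finite linear system with integer coefficients. If it had no rational solution, an integer combination of its equations would read $0=c$ with $c\ne0$. It would then have no solution modulo $2^j>|c|$. So $C_*(\mathcal O_F;\mathbb Q)$ has a selection.

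**Step 3: an exterior-algebra model.** For a tree $t$, let $u_t\in\mathbb Q^K$ be uniform on its leaves. Let $\mathcal D_n(F)\subset\bigwedge\mathbb Q^K$ be spanned by the products
$$u_{\mathcal T}=\bigwedge_{t\in\mathcal T}u_t,$$
where $\mathcal T$ ranges over nonempty sets of roots of $F$ with at most $n$ leaves in total. Give $u_{\mathcal T}$ degree $|\mathcal T|-1$. Contraction with the coordinate-sum functional defines the differential in positive degrees and the augmentation in degree zero. For $F\subset F'$, we have $\mathcal D_n(F')\subset\mathcal D_n(F)$.

The map $(\Sigma_0\subset\dots\subset\Sigma_m)\mapsto u_{\Sigma_0}\wedge\dots\wedge u_{\Sigma_m}$ is a natural augmented chain map $C_*(\mathcal O_F;\mathbb Q)\to\mathcal D_N(F)$. So $\mathcal D_N$ has a selection, which we can average over $S_K$. For a contradiction it suffices to prove that
$$\operatorname{Tot}(\mathcal D_N)^{S_K}\text{ is acyclic.}\tag{2}$$

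**Step 4: filtering by size.** Taking invariants is exact over $\mathbb Q$, and $\mathcal D_0=0$. It is therefore enough to treat each quotient $\mathcal D_n/\mathcal D_{n-1}$ with $1\le n\le N$.

The differential lowers the number of leaves, so it vanishes on this quotient. Let $F\subset F'$, and let $\mathcal T$ be a set of roots of $F'$ with $n$ leaves. If $\mathcal T\subset F$, then $u_{\mathcal T}$ maps to itself. Otherwise it expands into terms with fewer leaves, and maps to zero.

Let $\mathcal U_{\mathcal T}$ be the poset of forests containing $\mathcal T$. Let $\mathcal U'_{\mathcal T}$ consist of those in which some member of $\mathcal T$ is not a root. Up to degree shifts, we have shown that
$$\operatorname{Tot}(\mathcal D_n/\mathcal D_{n-1})=\bigoplus_{\mathcal T}C^*(\mathcal U_{\mathcal T},\mathcal U'_{\mathcal T};\mathbb Q)\otimes u_{\mathcal T},$$
summed over sets of leaf-disjoint trees with $n$ leaves in total.

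The poset $\mathcal U_{\mathcal T}$ has a least element, so it is contractible. The stabilizer $G\le S_K$ of $\mathcal T$ acts on $u_{\mathcal T}$ by the sign $\chi$ of the permutation it induces on $\mathcal T$. Thus (2) follows from
$$\big(\widetilde H^*(\mathcal U'_{\mathcal T};\mathbb Q)\otimes\chi\big)^G=0.\tag{3}$$

**Step 5: the complex of moves.** Let $\Sigma$ be the leaf set of $\mathcal T$. An *internal move* is a tree with both halves in $\mathcal T$. An *external move* is a tree with one half in $\mathcal T$ and the other leaf-disjoint from $\Sigma$. Let $\mathcal L$ be the simplicial complex of sets of pairwise leaf-disjoint moves.

Every $F\in\mathcal U'_{\mathcal T}$ contains a move. To see this, take a smallest non-root $t\in\mathcal T$, with sibling $s$. Suppose $s$ meets some $t'\in\mathcal T$. Minimality of $t$ prevents $t'$ from being a proper subtree of $s$. If $s$ were a proper subtree of $t'$, then $t'$ would properly contain $t$, which is impossible. So either $s\in\mathcal T$ or $s$ avoids $\Sigma$, and $\{t,s\}$ is a move.

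No move lies inside a half of another move. Hence the moves in $F$ are leaf-disjoint and form a simplex of $\mathcal L$. Conversely, a simplex together with $\mathcal T$ generates a forest in $\mathcal U'_{\mathcal T}$. These two maps are order-preserving and $G$-equivariant. One composite is the identity and the other is at most the identity. So we may replace $\mathcal U'_{\mathcal T}$ by $\mathcal L$ in (3).

**Step 6: cancellation.** Suppose a simplex contains an internal move. Exchanging the two halves of that move fixes every vertex of the simplex and has $\chi=-1$. Such simplices therefore contribute no $\chi$-twisted invariant cochains, and we may restrict to the subcomplex of external moves.

First take invariants under the permutations of $[K]\setminus\Sigma$. They form a normal subgroup of $G$ on which $\chi=1$. The orbit of an ordered simplex is determined by the ordered list of members of $\mathcal T$ that it extends. Every list of distinct members occurs, because
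$$K-|\Sigma|\ge|\Sigma|.$$
These invariants thus form the augmented cochain complex of the full simplex on the nonempty set $\mathcal T$. It is acyclic, and remains so after taking $\chi$-twisted $G$-invariants. This proves (3) and (2), and gives the contradiction. ∎

### A.4 Lower bound of Theorem 4.3

Put $k=\min\{p-1,\lfloor(r+1)/2\rfloor\}\ge\frac12\min\{p,r\}$. We prove $\lambda\ge k/4$. Since $\lambda\ge1$, we may assume $k\ge5$, so $p$ is odd. Repeating each input $K/p$ times reduces to $K=p$.

Identify $\mathbb C^k$ with $\mathbb R^n$, where $n=2k$, and let $J$ be multiplication by $\sqrt{-1}$. Fix $V$ and $\varepsilon$ as in Appendix A.1. Set $\rho_0=3\sqrt n$ and $T=2k(\sqrt\lambda\rho_0+1)$.

**Step 1: references.** Let $\mathrm{Fl}$ be the manifold of ordered decompositions of $\mathbb C^k$ into orthogonal complex lines, with projectors $E_1,\dots,E_k$. Define
$$\mathcal N=\mathrm{Fl}\times\Big\{x\in\mathbb R^k:\sum_jx_j=0,\ \|x\|\le T\Big\},$$
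$$A=\sum_jx_jE_j,\qquad Z=A+(1-\min x)I\succeq I.$$
The map $A$ sends the compact connected oriented manifold $\mathcal N$ onto a ball in the space $\mathcal H_0$ of traceless Hermitian matrices, and sends boundary to boundary.

Its degree is $\pm k!$. Indeed, a matrix with distinct eigenvalues has $k!$ preimages, and the Jacobian is a constant multiple of $\prod_{i<j}(x_i-x_j)^2$. Since $k<p$, the degree is nonzero modulo $p$.

**Step 2: generic tie-breaking.** Let $\mathbb S$ be the unit sphere of $\mathbb C^{(p+1)/2}$, which has dimension $p$. Let $\tau$ be multiplication by a primitive $p$-th root of unity. Consider real polynomial maps $\gamma:\mathbb S\to\mathbb R^k$ of degree less than $p$.

For fixed $s$, the $p$ values $\gamma(\tau^is)$ can be prescribed independently. Requiring three specified coordinates to agree in each vector $x+\gamma(\tau^is)$ thus imposes $2p$ independent conditions on $\gamma$. The pair $(x,s)$ has only $k-1+p<2p$ parameters. By Sard's theorem, almost every $\gamma$ avoids all such coincidences. Choose one with $\|\gamma\|_\infty\le\varepsilon$.

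By compactness there is $\delta>0$ with the following property. For every $(x,s)$, some vector $x+\gamma(\tau^is)$ has at most two coordinates within $\delta$ of its minimum.

**Step 3: clients.** Put $y=x+\gamma(s)$ and $h(t)=t+\min\{1,t/\delta\}$. Define
$$B(s)=\sum_jh(y_j-\min y)E_j,\qquad\beta(s)=\|B(s)-Z\|.$$
The matrix $B(s)$ is singular. The coefficient of $E_j$ in $Z-B(s)$ is within $2\varepsilon$ of $(1-(y_j-\min y)/\delta)_+$. Each $E_j$ has real rank 2, so $\beta\le\rho_0$ everywhere and
$$\min_i\beta(\tau^is)\le2+2\varepsilon\sqrt n.\tag{4}$$

Apply Lemma A.1 to $B_i=B(\tau^is)$. Let $\Psi$ be the orthogonal projection of $-\Phi$ onto $\mathcal H_0$. By symmetry of $\mathcal A$, it is defined on $\mathcal N\times(\mathbb S/\tau)$.

If $\|x\|=T$, then $\min x\le-T/(2k)$. A unit eigenvector $v$ of $\Phi$ with positive eigenvalue satisfies $v^\top Zv\le\varepsilon+\sqrt\lambda\rho_0$, and hence $v^\top Av<0$. So $\langle\Psi,A\rangle>0$ on the boundary. For each $s$, the map $\Psi$ therefore has degree $\pm k!$ about the origin.

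**Step 4: equalizing the clients.** Use cohomology with $\mathbb F_p$ coefficients. The pullback by $\Psi$ of the generator for $(\mathcal H_0,\mathcal H_0\setminus0)$ is a class $\alpha$ on $(\mathcal N,\partial\mathcal N)\times(\mathbb S/\tau)$. By Step 3, its Künneth component of top degree in $\mathcal N$ is nonzero.

Subtract its mean from the vector $(\beta(\tau^is))_i$. The result is a section of the bundle associated with the zero-sum representation of $\mathbb Z/p$. That representation is a sum of $(p-1)/2$ nontrivial complex characters. Its Euler class $e\in H^{p-1}(\mathbb S/\tau)$ is therefore nonzero, and so $\alpha\smile e\ne0$.

If $\Psi$ and the section had no common zero, their nonvanishing sets would form an open cover, forcing $\alpha\smile e=0$. So there is a common zero.

At that point all clients are equally far from $Z$, and (4) gives $\rho\le2+2\varepsilon\sqrt n$. Also, $\Psi=0$ means that $\Phi+J\Phi J^\top$ is a multiple of $I$. The multiple is positive because $\Phi\ne0$, so $\operatorname{rank}\Phi\ge k$. Lemma A.1 yields
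$$(1-\varepsilon)^2k\le\lambda(2+2\varepsilon\sqrt n)^2.$$
Let $\varepsilon\to0$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 5.1

We use the inequality $\||B|-|C|\|\le\sqrt2\,\|B-C\|$, in which the constant improves to 1 for symmetric matrices (Araki and Yamagami, 1981).

**Step 1: rank.** Suppose $X_j$ is submitted with total weight $m\ge1/\kappa$. For a vector $v$, put $\nu=\sum_iw_i\|D_iv\|^2$. Since $\sum_iw_iD_i=0$, Cauchy–Schwarz over the remaining clients gives
$$m^2\|D_jv\|^2\le(1-m)\big(\nu-m\|D_jv\|^2\big).$$
Hence $\|D_jv\|^2\le(1/m-1)\nu\le(\kappa-1)\nu$, that is, $D_j^2\preceq S^2$. The square root is operator monotone, so $-D_j\preceq|D_j|\preceq S$. Thus $W-S\preceq\widehat X_j$. The matrix $\widehat X_j$ has at most $r$ positive eigenvalues, so $(W-S)_+$ has rank at most $r$.

**Step 2: radius.** Conjugation by $\operatorname{diag}(I,-I)$ fixes $S$ and negates $W$. The output $Y$ therefore satisfies
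$$\widehat Y=(W-S)_+-(-W-S)_+=W+\tfrac12\big(|W-S|-|W+S|\big).\tag{5}$$
So $\|\widehat Y-W\|\le\|S\|$. With $H^2=\sum_iw_i\|X_i-\bar X\|^2$, this reads $\|Y-\bar X\|\le\sqrt{\kappa-1}\,H$. Cauchy–Schwarz gives
$$\|Y-Z\|^2\le\kappa\big(\|\bar X-Z\|^2+H^2\big)=\kappa\sum_iw_i\|X_i-Z\|^2.\tag{6}$$

**Step 3: Lipschitz constant.** Let $a$ be the norm of the weighted mean of the differences $X_i-X_i'$, and let $h^2$ be their weighted variance. We have $S=\sqrt{\kappa-1}\,|C|$, where $C$ stacks the matrices $\sqrt{w_i}D_i$. Thus $\|W-W'\|=\sqrt2\,a$ and $\|S-S'\|\le2\sqrt{\kappa-1}\,h$. By (5),
$$\|Y-Y'\|\le2a+\sqrt{2(\kappa-1)}\,h\le\sqrt{(2\kappa+2)(a^2+h^2)}.$$
Since $a^2+h^2=\sum_iw_i\|X_i-X_i'\|^2$, the proof is complete. ∎

### B.2 Upper bound of Theorem 4.3

Let $\Pi$ be the standard soft-thresholding map that replaces each singular value $\sigma_j$ by $(\sigma_j-\sigma_{r+1})_+$. It is continuous, takes values in $\mathcal M_{\le r}$, and satisfies
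$$\|\Pi Y-Y\|^2=r\sigma_{r+1}^2+\sum_{j>r}\sigma_j^2\le(r+1)\operatorname{dist}(Y,\mathcal M_{\le r})^2.\tag{7}$$
For uniform weights, $\operatorname{dist}(\bar X,\mathcal M_{\le r})\le H$. The argument for (6) shows that $\Pi\bar X$ has inflation at most $r+2$. The same argument gives inflation at most 2 for the truncated SVD in Table 1. ∎

### B.3 Proof of Theorem 4.1(3)

Avvakumov and Kudrya (2021) prove the following. *If $K$ is neither a prime power nor twice one, every compact Hausdorff free $S_K$-space has an equivariant map to $\mathbb R^K$ that avoids the constant vectors.*

Fix a small $\varepsilon>0$. Consider $K$-tuples of matrices with mean zero, diameter 1 and all pairwise distances at least $\varepsilon$. They form a compact free $S_K$-space. Apply the theorem, subtract the smallest coordinate, and normalize. This gives a continuous equivariant probability vector $w^0$ that always has a zero coordinate.

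Consider an input with diameter $d>0$ and smallest pairwise distance $\eta d$. When $\eta\ge\varepsilon$, evaluate $w^0$ at the centered and rescaled input. Let $w$ be uniform for $\eta\le\varepsilon$, equal to $w^0$ for $\eta\ge2\varepsilon$, and linearly interpolated in between.

Put $Y=\mathcal A_{w,K-1}(X)$. This is symmetric and continuous. By Theorem 5.1(2) with $Z=X_1$, it extends continuously to $d=0$.

If $\eta\ge2\varepsilon$, some weight is at least $1/(K-1)$, so $Y\in\mathcal M_{\le r}$. Otherwise, replace one member of the closest pair by the other, keeping $w$ fixed. The new input has at most $K-1$ distinct values, so its output lies in $\mathcal M_{\le r}$. In both cases Theorem 5.1(3) gives
$$\operatorname{dist}(Y,\mathcal M_{\le r})\le2\varepsilon d\sqrt{2K}.$$

The operator $\Pi Y$ is admissible. With $\rho=\max_i\|X_i-Z\|\ge d/2$, inequalities (6) and (7) give
$$\|\Pi Y-Z\|\le\Big(\sqrt{K-1}+4\varepsilon\sqrt{2K(r+1)}\Big)\rho .$$
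Letting $\varepsilon\to0$ proves $\lambda(K,r)\le K-1$. ∎
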